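# A short proof of the optimality theorem for self regenerative chains, by way of a weighted median

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we give a short proof of the theorem of Gåsemyr (2002) that identifies the best parameter $\kappa$ of the optimal self regenerative (OSR) chain for estimating the mean of a square integrable function. We write the asymptotic variance per proposal as the importance sampling variance plus a multiple of the mean absolute distance from $1/\kappa$ to a suitably distributed importance weight. The theorem then says that a median minimizes mean absolute distance, and the differentiation lemma of the original proof is no longer needed. When the importance sampling variance is finite and positive, the same argument shows that there are no other minimizers, and that the optimally tuned chain is more efficient than every self regenerative (SR) chain of Sahu and Zhigljavsky (2003).

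**Key words:** Asymptotic variance, importance sampling, Markov chain Monte Carlo algorithms, median, rejection sampling, self regenerative chain.

## 1 Introduction

Let $\pi$ be a target density and $p>0$ a proposal density on a Euclidean set $\mathcal X$, and write $w=\pi/p$. We wish to estimate $\mu=E_\pi h(X)$ from independent draws $Y^1,Y^2,\ldots$ from $p$. If $Y^n$ is repeated a random number $W^n\ge 0$ of times, the average of $h$ over the output of the first $N$ draws is

$$\hat\mu_N=\sum_{n=1}^N W^nh(Y^n)\Big/\sum_{n=1}^N W^n. \tag{1}$$

In a generalized self regenerative (GSR) chain, a draw $y$ is accepted with probability $q(y)$ and then repeated a geometric number of times with parameter $\alpha(y)$. The following two families are both indexed by a constant $\kappa>0$.

**Example 1.** The SR chain of Sahu and Zhigljavsky (2003) has
$$1/\alpha=1+\kappa w,\qquad q=1-\alpha.$$

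**Example 2.** The OSR($\kappa$) chain of Gåsemyr (2002) has
$$1/\alpha=\max(1,\kappa w),\qquad q=\min(1,\kappa w).$$
Its acceptance rule is that of rejection control, see Liu, Chen and Wong (1998), with threshold $1/\kappa$.

The central result of Gåsemyr (2002) on these chains is theorem 3 of that paper. It gives the asymptotic variance of (1) for OSR($\kappa$) and locates a minimizing $\kappa$ by a pair of integral inequalities. The proof differentiates in $\kappa$. Since the domains of integration move with $\kappa$, and $w$ may be constant on sets of positive measure, a separate lemma is needed to find the right and left derivatives by estimating difference quotients over shrinking sets. The signs of the two derivatives are then analysed. We know of no other proof.

The idea of the present paper is to replace all this by the identity

$$2\max(w,c)-c=w+|w-c|,\qquad c=1/\kappa. \tag{2}$$

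It turns the variance into a mean absolute distance, and the pair of inequalities into the definition of a median. That a median minimizes mean absolute distance is classical and goes back to Laplace. We include the short textbook argument.

The closest later work is that of Malefaki and Iliopoulos (2005), who split the variance for general random weights into the importance sampling variance and a term due to the randomness of the weights. Our formula (7) is such a splitting for the OSR chain. They discuss this chain, but do not optimize $\kappa$. Andral et al. (2024) prove a similar splitting, and choose $\kappa$ for a different weight distribution by minimizing an upper bound on the variance per step of the chain. Bertholom, Douc and Roueff (2026) study the convergence of that algorithm under independent proposals. What we add is the recognition of the OSR problem as a median problem, and the proof that results.

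Section 2.1 derives the variance of a GSR chain, and section 2.2 contains the theorem and its proof. Section 2.3 completes the comparison with the SR chain by treating speed of convergence for bounded $w$. Sections 2.1 and 2.3 follow Gåsemyr (2002) in substance, and are included so that nothing has to be quoted from that paper. Its separate results on independent chains are not considered. Section 3 contains some comments.

We end this section with notation. Put $g=h-\mu$ and

$$\sigma_\pi^2=\int g^2\pi\,dy,\qquad \sigma_{IS}^2=\int g^2w\pi\,dy,\qquad w_*=\inf w,\qquad w^*=\sup w.$$

We assume $\sigma_\pi^2<\infty$ throughout. The quantity $\sigma_{IS}^2$ is the asymptotic variance of self normalized importance sampling. It may be infinite, $w^*$ may be infinite, and $w_*$ may be zero. We read $1/\infty=0$ and $1/0=\infty$.

## 2 Optimal self regenerative chains

### 2.1 Definition and asymptotic variance of a GSR chain

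**Definition 1** *Let $q:\mathcal X\to[0,1]$ and $\alpha:\mathcal X\to(0,1]$ be measurable, with $\int qp\,dy>0$. Let $(Y^n,W^n)$ be IID pairs such that $Y^n\sim p$ and, given $Y^n=y$, the weight $W^n$ is $0$ with probability $1-q(y)$ and otherwise geometric on $\{1,2,\ldots\}$ with parameter $\alpha(y)$. Put $T_n=W^1+\cdots+W^n$. The GSR chain is given by $X^t=Y^n$ for $T_{n-1}<t\le T_n$.*

The accepted draws are IID with density $\phi\propto qp$, and the geometric distribution is memoryless. Hence $\{X^t\}$ is Markov: from $x$ it moves to a fresh draw from $\phi$ with probability $\alpha(x)$, and otherwise it stays. One step takes the density $\pi$ to $(1-\alpha)\pi+\phi\int\alpha\pi\,dy$. So $\pi$ is stationary if and only if $\alpha\pi\propto qp$, that is,

$$q=\kappa w\alpha\quad\text{for some }\kappa>0, \tag{3}$$

up to a null set. From now on we assume that (3) holds everywhere, as it does in examples 1 and 2.

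**Proposition 1** *Define*

$$\sigma^2=\int g^2\Big(\frac{2}{\kappa\alpha}-\frac1\kappa\Big)\pi\,dy\ \in[0,\infty]. \tag{4}$$

*If $\sigma^2<\infty$, then $\sqrt N(\hat\mu_N-\mu)$ converges in distribution to a centred normal variable with variance $\sigma^2$.*

Proof: By the moments of the geometric distribution and (3),

$$E(W^n|Y^n)=q/\alpha=\kappa w,\qquad E((W^n)^2|Y^n)=q(2-\alpha)/\alpha^2=\kappa w(2/\alpha-1),$$

with the functions evaluated at $Y^n$. Since $wp=\pi$, the variable $W^n$ has mean $\kappa$, and $W^ng(Y^n)$ has mean $0$ and variance $\kappa^2\sigma^2$. Now

$$\sqrt N(\hat\mu_N-\mu)=\frac{N^{-1/2}\sum_{n=1}^NW^ng(Y^n)}{N^{-1}\sum_{n=1}^NW^n},$$

so the result follows from the central limit theorem, the law of large numbers and Slutsky's theorem. •

We call (4) the asymptotic variance, also when it is infinite.

### 2.2 The optimal parameter

If $\sigma_\pi^2=0$, every variance in this paper vanishes and every $\kappa$ is optimal. We therefore assume $\sigma_\pi^2>0$. Then $g^2\pi/\sigma_\pi^2$ is a probability density. Let $Z$ have this density, and put

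$$\Omega=w(Z),\qquad F(s)=P(\Omega\le s).$$

Note that $0<\Omega<\infty$ almost surely and that $\sigma_\pi^2E\Omega=\sigma_{IS}^2$.

The following is theorem 3 of Gåsemyr (2002), with formula (7) and the last sentence added.

**Theorem 1** *The asymptotic variance of the OSR($\kappa$) chain is*

$$\sigma_\kappa^2=2\int_{\{\kappa w\ge1\}}g^2w\pi\,dy+\frac2\kappa\int_{\{\kappa w<1\}}g^2wp\,dy-\frac{\sigma_\pi^2}{\kappa}. \tag{5}$$

*There exists $\kappa_0\in(0,\infty)$ such that*

$$2\int_{\{\kappa_0w<1\}}g^2wp\,dy\ \le\ \sigma_\pi^2\ \le\ 2\int_{\{\kappa_0w\le1\}}g^2wp\,dy. \tag{6}$$

*Every such $\kappa_0$ satisfies $1/w^*\le\kappa_0\le1/w_*$ and minimizes*

$$\sigma_\kappa^2=\sigma_{IS}^2+\sigma_\pi^2\,E|\Omega-1/\kappa| \tag{7}$$

*over $\kappa>0$. If $\sigma_{IS}^2<\infty$, there are no other minimizers.*

Proof: Put $c=1/\kappa$. For the OSR chain the parenthesis in (4) is $2\max(w,c)-c$. Splitting the integral according to whether $w\ge c$ gives (5), and using (2) instead gives (7).

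Since $wp=\pi$, condition (6) reads $P(\Omega<c_0)\le\frac12\le P(\Omega\le c_0)$, where $c_0=1/\kappa_0$. That is, $c_0$ is a median of $\Omega$. A median exists, and every median lies in $(0,\infty)\cap[w_*,w^*]$ because $\Omega$ does.

Finally, $|\Omega-c|$ is the length of the interval between $\Omega$ and $c$. By Tonelli's theorem, for every $c\ge0$,

$$E|\Omega-c|=\int_0^cF\,ds+\int_c^\infty(1-F)\,ds\ \ge\ \int_0^\infty\min(F,1-F)\,ds. \tag{8}$$

The right side is free of $c$. Equality holds if $F\le\frac12$ on $(0,c)$ and $F\ge\frac12$ on $(c,\infty)$, which says precisely that $c$ is a median. If $\sigma_{IS}^2<\infty$, the integrals are finite, so by the monotonicity of $F$ equality holds in no other case. •

The comparison with other chains can now be read off.

**Corollary 1** *Suppose $0<\sigma_{IS}^2<\infty$, and let $\kappa_0$ satisfy (6). Then OSR($\kappa_0$) has the least asymptotic variance among all GSR chains with $\pi$ as stationary distribution. Moreover, if $\sigma_{SR}^2(\kappa)$ is the asymptotic variance of the SR chain, then for every $\kappa>0$*

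$$\sigma_{IS}^2\le\sigma_{\kappa_0}^2<2\sigma_{IS}^2<2\sigma_{IS}^2+\sigma_\pi^2/\kappa=\sigma_{SR}^2(\kappa). \tag{9}$$

Proof: By (3), the constraints $\alpha\le1$ and $q\le1$ give $1/\alpha\ge\max(1,\kappa w)$. Hence (4) is at least $\sigma_\kappa^2$, which is at least $\sigma_{\kappa_0}^2$.

The first inequality of (9) follows from (7). Since $0$ is not a median of $\Omega$, (8) gives $E|\Omega-1/\kappa_0|<E\Omega$, and this is the second. The equality is (4) with $1/\alpha=1+\kappa w$. •

### 2.3 Speed of convergence

We measure speed by the number of proposals used. Generate the chain from independent uniform variables $V^n$ and $U^t$ on $[0,1]$: accept $Y^n$ if $V^n\le q(Y^n)$, and give up the state $X^t$ after time $t$ if $U^t\le\alpha(X^t)$.

Run a second chain $\{X_0^t\}$, started from $\pi$, with the same $U^t$. When both chains give up their states at the same step, they receive the same new state and agree from then on. When only the second does, it takes an independent draw from $\phi$. With $\alpha^*=\inf\alpha$, define

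$$\nu=\min\{n:W^n\ge1,\ U^{T_n}\le\alpha(X_0^{T_n})\},\qquad \nu_1=\min\{n:V^n\le\kappa\alpha^*w(Y^n)\},$$

and $\tau_1=T_{\nu_1-1}+1$. The next result combines theorems 4 and 5 of Gåsemyr (2002).

**Proposition 2** *Suppose $\alpha^*>0$. Then $P(\nu>n)\le(1-\kappa\alpha^*)^n=P(\nu_1>n)$, and $X^t$ has distribution $\pi$ given that $\tau_1\le t$.*

Proof: Given that $Y^n=y$ is accepted, the variable $U^{T_n}$ that ends its run is uniform on $[0,\alpha(y)]$. So the events $\{W^n\ge1,\ U^{T_n}\le\alpha^*\}$ have probability $\int(q\alpha^*/\alpha)p\,dy=\kappa\alpha^*$. They are independent for different $n$, and the $n$th one implies $\nu\le n$. This proves the inequality.

By (3), $\kappa\alpha^*w\le q\le1$. The test defining $\nu_1$ is thus a rejection sampler for $\pi$ with success probability $\kappa\alpha^*$, and its successes are accepted by the chain. Hence $\nu_1$ is geometric, and $X^{\tau_1}=Y^{\nu_1}$ has distribution $\pi$ independently of $\tau_1$. Later transitions use fresh variables and preserve $\pi$. •

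If $w^*<\infty$, then $\kappa\alpha^*$ equals $1/\max(w^*,1/\kappa)$ for the OSR chain and $1/(w^*+1/\kappa)$ for the SR chain. Since $\kappa_0\ge1/w^*$, the chain OSR($\kappa_0$) has the rate $1-1/w^*$ in proposition 2. This is strictly smaller than the corresponding rate of any SR chain.

## 3 Concluding remarks

Formula (7) suggests that the threshold $1/\kappa$ is the natural parameter. The variance is always convex in $1/\kappa$, but need not be convex in $\kappa$. Indeed, if $w_*>0$ and $\sigma_{IS}^2<\infty$, then (7) gives $\sigma_\kappa^2=2\sigma_{IS}^2-\sigma_\pi^2/\kappa$ for $\kappa\ge1/w_*$. At the other end, if $w^*<\infty$, the choice $\kappa=1/w^*$ is rejection sampling, and (7) gives $w^*\sigma_\pi^2$.

The minimum also has a simple meaning. Let $Q$ be the quantile function of $\Omega$. The median $c_0=1/\kappa_0$ separates the values of $Q$ on $(0,\frac12)$ from those on $(\frac12,1)$. Therefore

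$$\sigma_{\kappa_0}^2/\sigma_\pi^2=c_0+2E(\Omega-c_0)^+=2\int_{1/2}^1Q(u)\,du,$$

which is the formula of Rockafellar and Uryasev (2000) for conditional value at risk at level $\frac12$. In units of $\sigma_\pi^2$, the variance of importance sampling is thus the mean of $\Omega$, that of the best GSR chain is the mean of the upper half of its distribution, and that of rejection sampling is its upper bound $w^*$.

## References

Andral, C., Douc, R., Marival, H. and Robert, C. P.: "The importance Markov chain". arXiv:2207.08271 (version of 2024).

Bertholom, F., Douc, R. and Roueff, F.: "Theoretical comparison of independent-based samplers". arXiv:2612.35556 (2026).

Gåsemyr, J.: "Markov Chain Monte Carlo algorithms with independent proposal distribution and their relationship to importance sampling and rejection sampling". Statistical Research Report No. 2, Department of Mathematics, University of Oslo (2002).

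Liu, J. S., Chen, R. and Wong, W. H.: "Rejection control and sequential importance sampling". J. Amer. Statist. Ass. 93, 1022–1031 (1998).

Malefaki, S. and Iliopoulos, G.: "On convergence of importance sampling and other properly weighted samples to the target distribution". arXiv:math/0505045 (2005).

Rockafellar, R. T. and Uryasev, S.: "Optimization of conditional value-at-risk". J. Risk 2, 21–41 (2000).

Sahu, S. K. and Zhigljavsky, A. A.: "Self-regenerative Markov chain Monte Carlo with adaptation". Bernoulli 9, 395–422 (2003).
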